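# Optimal Tree Depth for Infinite Ensemble Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin and Li (2008) proved that, for a small enough scaling parameter $\gamma$, a support vector machine with the Laplacian kernel is an infinite ensemble of decision trees. Their trees have unbounded depth, while random binning gives depth $2D$ on $D$ features. We study the least depth that reproduces the kernel exactly. It equals $D+1$ throughout the range of their theorem, and on a cube it keeps this value on a range about $D/3$ times as long. For arbitrary $\gamma$, we determine the number of levels that can be saved from $2D$, up to rounding and absolute constant factors. On $(-1,1)^D$ this number is of order $De^{-\gamma}$. In particular, the full depth $2D$ becomes necessary at $\gamma=\ln D+O(1)$. The lower bounds hold for every weighting of the trees and every labeling of their leaves.

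**Keywords:** infinite ensemble, decision tree, tree depth, Laplacian kernel

## 1. Introduction

A support vector machine (SVM) can combine infinitely many base hypotheses when its kernel is an integral over them. Lin and Li (2008) developed this observation into a framework for ensemble learning. Their Theorem 18 applies it to decision trees, and identifies the resulting kernel with the Laplacian radial basis function (Laplacian-RBF) kernel $\exp(-\gamma\|x-x'\|_1)$.

The theorem has two limitations. It requires $\gamma<1/D$ on the cube $(-1,1)^D$, and it uses trees of every depth. Other representations allow every $\gamma$, and one of them needs only depth $2D$ (see Subsection 2.2). To our knowledge, it has not been determined whether shallower trees can do the same job.

Here we show that the very kernel of Lin and Li is an integral over trees of depth at most $D+1$, and that no smaller depth is possible. Our assumption is also weaker than theirs: they bound the sum of all $D$ side lengths of the input box, whereas we bound only the sum of the three largest. We then treat arbitrary $\gamma$ and arbitrary side lengths, and prove upper and lower bounds of the same order on the number of levels that can be saved from $2D$. The constructions depend on correlations between different leaves. This is unavoidable, because neither single boxes nor independently labeled partitions can save even one level.

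Section 2 recalls the framework and the earlier results, and Section 3 states the main theorem. Depth $D+1$ is attained in Section 4. The construction for general $\gamma$ follows in Section 5, and its converse in Section 6. Section 7 concludes.

## 2. Kernels and Tree Ensembles

We begin with the definitions, and then describe the known links between trees and the Laplacian-RBF kernel.

### 2.1 Kernels That Embody Trees

The input space is $\mathcal X=\prod_{d=1}^D(L_d,R_d)$. A *tree* is a finite binary decision tree with tests of the form $x_d>a$. Its leaf labels are $\pm1$ unless stated otherwise, and its *depth* is the largest number of tests on a path from the root to a leaf. For a function $f$, we write $[f]$ for the kernel $f(x)f(x')$.

**Definition 1** *The cone $\mathcal C_\ell$ consists of the kernels $\int[h]\,d\mu(h)$, where $\mu$ is a finite nonnegative measure on the trees of depth at most $\ell$. Such a kernel is said to embody these trees.*

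This is Definition 1 of Lin and Li (2008), with their embedding function absorbed into $\mu$. The trees of depth at most $\ell$ are closed under negation and include the constants. Thus SVM with a kernel in $\mathcal C_\ell$ returns an ensemble of these trees.

Let
$$K(x,x')=e^{-\gamma\|x-x'\|_1},\qquad \theta_d=\tfrac{\gamma}{2}(R_d-L_d).$$
The *decision tree kernel* of Lin and Li is
$$\mathcal K_{\mathcal T}=e^{2(\theta_1+\cdots+\theta_D)}K-1. \tag{1}$$
The kernels $K$ and $\mathcal K_{\mathcal T}$ are interchangeable in SVM. An additive constant has no effect on the classifier, and a positive factor is absorbed by the soft-margin parameter.

### 2.2 Connecting the Laplacian-RBF Kernel to Trees

Theorem 18 of Lin and Li (2008) states that, when $\sum_d\theta_d<1$, the kernel $\mathcal K_{\mathcal T}$ embodies the decision trees of all depths together. In a footnote, they observed that XOR combinations of arbitrarily many stumps cover every $\gamma$.

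Breiman (2000) had related the Laplacian-RBF kernel to random forests. He also showed that trees with $D+1$ leaves span a dense set of functions, a property that does not determine which kernels they embody. Balog et al. (2016) proved that $K(x,x')$ is the probability that $x$ and $x'$ share a cell of a Mondrian partition, and O'Reilly and Tran (2022) extended this to oblique cuts. McCartan and Huang (2026, Corollary 3.1) obtained (1), up to scale, from symmetric trees, which use one test per level. All these exact representations have unbounded depth. McCartan and Huang (2026, Proposition 3.3) also showed that depth $D$ suffices for a kernel whose Hilbert space norm is equivalent to that of $K$. Equivalent norms need not give the same SVM classifier.

The best earlier bound that we know for an exact representation is implicit in the random binning of Rahimi and Recht (2007). It writes $K$ as an integral of $[g]$ over indicators $g$ of boxes, and a box takes at most $2D$ tests.

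## 3. Depth of the Laplacian-RBF Kernel

This section states our result, sets up the common tools, and proves the bounds that do not depend on $\gamma$.

### 3.1 Formulation and Main Theorem

**Definition 2** *The depth $\ell^*$ of $K$ is the least $\ell$ such that $\kappa_1K+\kappa_0\in\mathcal C_\ell$ for some $\kappa_1>0$ and $\kappa_0\in\mathbb R$.*

**Theorem 3** *Let $D\ge1$, $\gamma>0$, and $\Lambda=\sum_{d=1}^De^{-\theta_d}$.*

1. *In every case, $D+1\le\ell^*\le2D$.*
2. *If $\sum_{d\in I}\theta_d\le1$ for every set $I$ of at most three indices, then $\mathcal K_{\mathcal T}\in\mathcal C_{D+1}$, and hence $\ell^*=D+1$.*
3. *For an absolute constant $C_0$,*
$$\left\lfloor\frac{\Lambda+1}{4}\right\rfloor\ \le\ 2D-\ell^*\ \le\ C_0\Lambda .$$
4. *If $\theta_d\ge30$ for all $d$, then $2D-\ell^*\le2\Lambda+20D\,(0.96)^D$.*

Part 2 strengthens Theorem 18 of Lin and Li in both its assumption and its conclusion. Parts 3 and 4 describe what happens for larger $\gamma$.

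### 3.2 Expansions in One Dimension

After a translation and a scaling, we may assume that $\gamma=1$ and $\mathcal X=\prod_d(-\theta_d,\theta_d)$. Then $K=\prod_dk_d$, where $k_d=e^{-|x_d-x'_d|}$.

Consider one coordinate and drop its index. Put $z=e^{-\theta}$ and
$$r_a=\mathbf 1\{x>a\},\qquad \bar r_a=1-r_a,\qquad s_a=2r_a-1,\qquad m_{ab}=r_a-r_b\quad(a<b).$$
Single integrals over thresholds run over $(-\theta,\theta)$, and double integrals over $-\theta<a<b<\theta$. For $x\le x'$,
$$e^{x-x'}=\Big(z+\int_{-\theta}^xe^a\,da\Big)\Big(z+\int_{x'}^{\theta}e^{-b}\,db\Big).$$
Multiplying out separates $k$ into a constant, half-lines, and intervals:
$$k=z^2+H+M,\qquad H=z\int\big(e^a[r_a]+e^{-a}[\bar r_a]\big)da,\qquad M=\iint e^{a-b}[m_{ab}]\,da\,db. \tag{2}$$
The three terms have total weights $z^2$, $2(1-z^2)$, and $2\theta-1+z^2$, whose sum is $1+2\theta$.

Let $\mathcal B_\ell$ be defined like $\mathcal C_\ell$, but with leaf labels in $\{0,1\}$. If $A=\int[g]\,d\mu\in\mathcal B_\ell$ equals $1$ on the diagonal, then $\int g(x)\,d\mu=1$ for all $x$. Writing $|\mu|$ for the total weight, we get
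$$\int[2g-1]\,d\mu=4A-4+|\mu|. \tag{3}$$
Applied to (2), this gives a second expansion,
$$k=c+\frac z2\int\cosh(a)\,[s_a]\,da+J,\qquad J=\frac14\iint e^{a-b}[s_as_b]\,da\,db. \tag{4}$$
Here $J$ has total weight $\rho$, and
$$\rho=\tfrac14(2\theta-1+z^2),\qquad c=1-\theta+\rho .$$

Two trees can be multiplied by running one after the other. Hence $\mathcal C_\ell\,\mathcal C_{\ell'}\subseteq\mathcal C_{\ell+\ell'}$, as in Theorem 14 of Lin and Li, and likewise $\mathcal B_\ell\,\mathcal B_{\ell'}\subseteq\mathcal B_{\ell+\ell'}$. We will also integrate members of a cone. These integrals range over explicitly parameterized trees with finite total weight, so they stay in the cone.

### 3.3 General Bounds

**Proof of Theorem 3, part 1** By (2), each $k_d$ is in $\mathcal B_2$. Thus $K\in\mathcal B_{2D}$, and (3) gives $\ell^*\le2D$. This recovers the bound from random binning.

For the lower bound, choose $a_d<b_d<a'_d<b'_d$ in $(-\theta_d,\theta_d)$, and form the signed measures
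$$\alpha=\bigotimes_d(\delta_{b_d}-\delta_{a_d}),\qquad\alpha'=\bigotimes_d(\delta_{b'_d}-\delta_{a'_d}).$$
Write $h(\alpha)=\int h\,d\alpha$. Both measures annihilate every function that ignores some coordinate. A tree of depth less than $D$ is a signed sum of leaf indicators of this kind, so it is annihilated too.

If $h$ has depth $D$, its root test is constant on the support of at least one of the two measures. On that support, $h$ agrees with a tree of smaller depth. Therefore $h(\alpha)h(\alpha')=0$, and every kernel in $\mathcal C_D$ integrates to zero against $\alpha\otimes\alpha'$. However,
$$\iint(\kappa_1K+\kappa_0)\,d\alpha\,d\alpha'=\kappa_1\prod_d(e^{b_d}-e^{a_d})(e^{-b'_d}-e^{-a'_d})\ne0.\qquad\blacksquare$$

The same test shows why the earlier methods cannot go below $2D$. A tree with $h(\alpha)h(\alpha')\neq0$ must contain two different thresholds in every coordinate. If it is a symmetric tree or the indicator of one box, its depth is at least $2D$. Giving the leaves independent centered labels does not help, since the expectation of $[h]$ is then the sum of $[g]$ over the leaf indicators $g$.

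## 4. Trees of Depth $D+1$

The term $J$ in (4) spends two tests on one coordinate. We will instead place the two thresholds in different subtrees, so that a path meets only one of them.

### 4.1 Working with Pairs of Trees

**Definition 4** *The cone $\mathcal P_\ell$ consists of the pairs of kernels $\big(\int[U]\,d\mu,\int[V]\,d\mu\big)$, where $\mu$ is a finite nonnegative measure on pairs of functions $(U,V)$ such that $U+V$ and $U-V$ are trees of depth at most $\ell$.*

Taking $V=0$ shows that $(A,0)\in\mathcal P_\ell$ whenever $A\in\mathcal C_\ell$. In general, $U$ is the average of two trees and can be more complex than either.

**Theorem 5** *Let $(A,B)\in\mathcal P_\ell$.*

1. *If $w$ is a tree of depth at most $j$, then $[w]A+B\in\mathcal C_{\ell+j}$.*
2. *If $w,w'$ are trees of depth at most $1$, and $u=\frac{w+w'}2$, $v=\frac{w-w'}2$, then $([u]A+B,\ [v]A)\in\mathcal P_{\ell+1}$.*

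**Proof** Let $\epsilon$ be a uniformly random sign. On each leaf of $w$, the function $wU+\epsilon V$ equals one of $\pm(U+V)$ and $\pm(U-V)$. So it is a tree of depth at most $\ell+j$. The average of $[wU+\epsilon V]$ over $\epsilon$ is $[w][U]+[V]$, and integrating over $(U,V)$ proves the first claim.

For the second, take $U'=uU+\epsilon V$ and $V'=vU$. Then $U'+V'=wU+\epsilon V$ and $U'-V'=w'U+\epsilon V$ are trees of depth at most $\ell+1$. The average of $[U']$ is $[u][U]+[V]$, and $[V']=[v][U]$. ■

Both operations create an unwanted term $B$. To absorb it exactly, we use the following facts about one coordinate, which are proved in Appendix A.

**Theorem 6** *Let $0<\theta\le\frac12$. There is a nonnegative measure $\nu$ with $|\nu|\le2\theta$ on pairs $(w,w')$ of trees of depth at most $1$, and a bounded function $\sigma\ge0$, such that*
$$k=z+\int[u]\,d\nu, \tag{5}$$
$$3\theta k-\tilde k=(1+3\theta)(c+J)-(1-z+z^2)+\int\sigma(a)[s_a]\,da. \tag{6}$$
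*Here $u,v$ are as in Theorem 5, and $\tilde k=\int[v]\,d\nu$.*

**Theorem 7** *Let $z,c,\rho$ be the constants associated with $\theta>0$, and let $\tau=3\theta'$ with $0\le\theta'\le\theta$. If $\theta'+\theta\le1$, then*
$$c-\tau\rho\ge z^2. \tag{7}$$
*If $\theta'+2\theta\le1$, then also*
$$2\theta\tau\le z\qquad\text{and}\qquad(1+3\theta)(c-\tau\rho)\ge1. \tag{8}$$

### 4.2 Adding One Coordinate with One Level

**Proof of Theorem 3, part 2** Order the coordinates so that $\theta_1\le\cdots\le\theta_D$, and put $\theta_0=0$. The assumption gives
$$\theta_{n-1}+\theta_n\le1\quad(1\le n\le D),\qquad\theta_{n-1}+2\theta_n\le1\quad(1\le n<D).$$
In particular, Theorem 6 applies to every coordinate $n<D$. Define
$$K_n=\prod_{d\le n}k_d,\qquad\zeta_n=\prod_{d\le n}z_d^2,\qquad E_n=\tilde k_nK_{n-1},\qquad F_n=3\theta_nK_n-E_n,$$
where $K_0=\zeta_0=1$ and $E_0=F_0=0$, and the last two kernels are needed only for $n<D$. We prove three statements by induction:

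- (a) $K_n-\zeta_n\in\mathcal C_{n+1}$ for $0\le n\le D$;
- (b) $F_n\in\mathcal C_{n+1}$ for $0\le n<D$;
- (c) $(K_n,E_n)\in\mathcal P_n$ for $0\le n<D$.

They are immediate for $n=0$. Assume that they hold for $n-1$. Put $\tau=3\theta_{n-1}$, and let all other one-dimensional symbols refer to coordinate $n$. By (a), $K_{n-1}\in\mathcal C_n$, and so $[s_a]K_{n-1}\in\mathcal C_{n+1}$.

The main step handles two thresholds. We have
$$([s_as_b]+\tau)K_{n-1}=\big([s_as_b]K_{n-1}+E_{n-1}\big)+F_{n-1}.$$
The first term on the right is in $\mathcal C_{n+1}$ by (c) and the first part of Theorem 5. The second is in $\mathcal C_n$ by (b). Integrating with the weights of $J$ yields
$$(J+\tau\rho)K_{n-1}\in\mathcal C_{n+1}. \tag{9}$$

To prove (a) for $n$, use (4) to write
$$\begin{aligned}K_n-\zeta_n={}&(J+\tau\rho)K_{n-1}+(c-\tau\rho-z^2)K_{n-1}\\&+z^2(K_{n-1}-\zeta_{n-1})+\frac z2\int\cosh(a)[s_a]K_{n-1}\,da.\end{aligned}$$
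Every term is in $\mathcal C_{n+1}$, by (9), (7), and the induction hypothesis.

Now suppose that $n<D$. By (6),
$$\begin{aligned}F_n={}&(1+3\theta)(J+\tau\rho)K_{n-1}+\int\sigma(a)[s_a]K_{n-1}\,da\\&+\big((1+3\theta)(c-\tau\rho)-(1-z+z^2)\big)K_{n-1}.\end{aligned}$$
The last coefficient is nonnegative by (8), because $1-z+z^2\le1$. This proves (b).

Finally, apply the second part of Theorem 5 to $(K_{n-1},E_{n-1})$ and integrate over $\nu$. By (5),
$$\big((k_n-z)K_{n-1}+|\nu|E_{n-1},\ E_n\big)\in\mathcal P_n.$$
Since $\tau|\nu|\le2\theta\tau\le z$, we also have
$$\big(|\nu|F_{n-1}+(z-\tau|\nu|)K_{n-1},\ 0\big)\in\mathcal P_n.$$
These two pairs sum to $(K_n,E_n)$, because $E_{n-1}+F_{n-1}=\tau K_{n-1}$. This proves (c) and completes the induction.

By (1) and (a), $\mathcal K_{\mathcal T}=(K_D-\zeta_D)/\zeta_D\in\mathcal C_{D+1}$. ■

## 5. Saving Levels for General $\gamma$

When the sides are longer, we let a group of coordinates share the cost of removing one level. In a product of the expansions (2), only the product of all the interval terms needs two tests per coordinate. We eliminate it with an identity in two dimensions.

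### 5.1 Exchanging a Rectangle for Shallower Trees

Write each interval indicator $m=m_{ab}$ as a difference $p-q$ of half-line indicators. We take $(p,q)=(r_a,r_b)$ if $a+b\ge0$, and $(p,q)=(\bar r_b,\bar r_a)$ otherwise.

**Theorem 8** *For distinct coordinates $i$ and $j$,*
$$G_{ij}=M_iM_j+\frac{M_iH_j}{2z_j}+\frac{H_iM_j}{z_i}+\frac{5H_iH_j}{4z_iz_j}\ \in\ \mathcal B_3.$$

**Proof** Let $m,p,q$ refer to coordinate $i$, and $m',p',q'$ to coordinate $j$. We claim that
$$[mm']+[mq']+2[qm']+[qq']+[pp']=[mp'+qq']+[mq'+qm']+[pm']+[qp']. \tag{10}$$
To check this, substitute $p=m+q$ and $p'=m'+q'$, and expand in the four functions $mm'$, $mq'$, $qm'$, $qq'$. On both sides, their squares have coefficients $2,2,3,2$, and each of the six symmetric cross terms occurs once.

Every function on the right of (10) is a $\{0,1\}$-valued tree of depth at most $3$. This is clear for the last two. For the first two, test $q$ at the root. If $q=1$, they reduce to $q'$ and $m'$, respectively. If $q=0$, they reduce to $pp'$ and $pq'$. At most two more tests are needed in each case.

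Let $P=\iint e^{a-b}[p]\,da\,db$ and $Q=\iint e^{a-b}[q]\,da\,db$. Integrating (10) over both intervals gives
$$M_iM_j+M_iQ_j+2Q_iM_j+Q_iQ_j+P_iP_j\in\mathcal B_3. \tag{11}$$
The density of $[r_a]$ in $P$ is $\int_{|a|}^\theta e^{a-b}db\le e^a$. The density of $[r_b]$ in $Q$ is zero for $b\le0$. For $b>0$ it is
$$\int_{-b}^be^{a-b}da=1-e^{-2b}\le\tfrac12e^b,$$
since $y(1-y^2)\le2y(1-y)\le\frac12$ for $y=e^{-b}$. Reflection gives the corresponding bounds for the left half-lines.

Comparing with (2), we see that $H/z-P$ and $H/(2z)-Q$ are in $\mathcal B_1$. Replacing $P$ by $H/z$ and $Q$ by $H/(2z)$ in (11) therefore only adds members of $\mathcal B_3$. The result is $G_{ij}$. ■

### 5.2 Sharing the Cost within a Group

**Theorem 9** *If a set $I$ of coordinates satisfies $Z=\sum_{d\in I}z_d\ge3$, then $\prod_{d\in I}k_d\in\mathcal B_{2|I|-1}$.*

**Proof** All indices below are in $I$. For $S\subseteq I$, let $T_S=\prod_{d\in S}H_d\prod_{d\notin S}M_d$. Let $W=\sum_{i\ne j}z_iz_j$, summed over ordered pairs. Since $z_d<1$, we have $W\ge Z(Z-1)$. By Theorem 8, the kernel
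$$\sum_{i\ne j}\frac{z_iz_j}{W}\,G_{ij}\prod_{d\ne i,j}M_d=T_\emptyset+\sum_j\frac{3(Z-z_j)}{2W}\,T_{\{j\}}+\sum_{i<j}\frac5{2W}\,T_{\{i,j\}} \tag{12}$$
belongs to $\mathcal B_{2|I|-1}$. The coefficients in the two sums on the right are at most $3/4$ and $5/12$.

Subtract (12) from the expansion of $\prod_d(z_d^2+H_d+M_d)$. The term $T_\emptyset$ cancels, and all the other coefficients remain nonnegative. Every remaining term has a factor $z_d^2$ or $H_d$, so it lies in $\mathcal B_{2|I|-1}$. ■

**Proof of Theorem 3, left inequality of part 3** Let $N=\lfloor(\Lambda+1)/4\rfloor$, so that $\Lambda\ge4N-1$. Form disjoint groups greedily, closing each as soon as its sum of the $z_d$ reaches $3$. Each group has sum less than $4$, so $N$ groups can be formed. Apply Theorem 9 to these groups and (2) to the remaining coordinates. The product gives $K\in\mathcal B_{2D-N}$, and (3) gives $\ell^*\le2D-N$. ■

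## 6. Limit on the Saving

In a shallow tree, the leaf that contains the center of $\mathcal X$ must reach many faces of $\mathcal X$. Yet the kernel between the center and the midpoint of a face is only $e^{-\theta_d}$. These two facts do not conflict by themselves, because trees with labels $\pm1$ can cancel each other's correlations and $\kappa_0$ is unrestricted. We control both effects by passing to the less frequent label of each tree.

### 6.1 Passing to the Minority Label

Let $\xi,\xi'$ be independent with density $2(1-t)$ on $(0,1)$, which is the law of the distance between two independent uniform points. Define
$$\beta(\theta)=\mathbb E\,e^{-2\theta\xi\xi'}.$$
This function is decreasing and at most $1$. Since the density of $\xi$ is at most $2$, for $\theta\ge1$ we have
$$\beta(\theta)\le\mathbb E\min\Big\{1,\frac1{\theta\xi'}\Big\}=\frac{2\ln\theta}{\theta}+\frac1{\theta^2}. \tag{13}$$

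**Theorem 10** *For all $\theta_1,\dots,\theta_D>0$,*
$$2D-\ell^*\le2\Lambda+20D\prod_{d=1}^D\sqrt{4\beta(\theta_d)}.$$

**Proof** Put $\ell=\ell^*$, $N=2D-\ell$, $\beta_*=\prod_d\beta(\theta_d)$, and $\eta=\frac52\,2^D\sqrt{\beta_*}$. The claim is that $N\le2\Lambda+8D\eta$. By part 1 of Theorem 3, $N\le D$. So we may assume that $N\ge1$ and $\eta<1$.

Take a representing measure $\mu$, scaled so that $\int[h]\,d\mu=4K+\kappa_0$. Let $\pi$ be the uniform distribution on $\mathcal X$. For each $h$, let $g=(1+h)/2$ if $h(\pi)\le0$, and $g=(1-h)/2$ otherwise. Then $g$ is a $\{0,1\}$-valued tree with $g(\pi)\le\frac12$.

Norms and inner products below are in $L_2(\mu)$. For a finite signed measure $\alpha$, write $K(\alpha)=\iint K\,d\alpha\,d\alpha$. Since $K$ is positive semidefinite, $\sqrt{K(\cdot)}$ is a seminorm. By Fubini's theorem,
$$\|g(\alpha)\|^2=K(\alpha)\qquad\text{whenever }\alpha(\mathcal X)=0. \tag{14}$$

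*Step 1: the minority volumes are small.* Draw two independent points from $\pi$. Let $B$ be the box that has them as opposite corners, and let $\pi_B$ be uniform on $B$. The sides of $B$ are $2\theta_d\xi'_d$, with independent copies $\xi'_d$ of $\xi'$. Therefore
$$K(\pi_B)=\prod_d\mathbb E_\xi\,e^{-2\theta_d\xi\xi'_d}\ge K(\pi),\qquad\mathbb E\,K(\pi_B)=\beta_*.$$
It follows that $K(\pi)\le\beta_*$. Since $K$ is pointwise positive, we also have $K(\pi_B-\pi)\le K(\pi_B)+K(\pi)$, and so $\mathbb E\,K(\pi_B-\pi)\le2\beta_*$.

Now fix $g$. It has at most $2^\ell$ leaves labeled $1$, and their $\pi$-measures sum to $g(\pi)$. By the Cauchy–Schwarz inequality, the two points fall in the same such leaf with probability at least $2^{-\ell}g(\pi)^2$. In that event the leaf contains $B$, so $g(\pi_B-\pi)\ge\frac12$. Thus
$$\mathbb E\,g(\pi_B-\pi)^2\ge2^{-\ell-2}g(\pi)^2.$$
Integrating over $\mu$, and using (14) and $\ell\le2D-1$, we obtain
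$$\|g(\pi)\|^2\le2^{\ell+3}\beta_*\le4^{D+1}\beta_*. \tag{15}$$

*Step 2: the minority indicators nearly reproduce $K$.* By (14), $\|g(x)-g(\pi)\|=\sqrt{K(\delta_x-\pi)}$. This differs from $\sqrt{K(\delta_x)}=1$ by at most $\sqrt{\beta_*}$. Together with (15), it gives
$$\big|\,\|g(x)\|-1\big|\le(2^{D+1}+1)\sqrt{\beta_*}\le\eta\qquad\text{for all }x\in\mathcal X.$$
Also $\|g(x)-g(x')\|^2=2-2K(x,x')$ by (14). Consequently,
$$\|g(x)\|^2\ge1-2\eta,\qquad\langle g(x),g(x')\rangle\le K(x,x')+(1+\eta)^2-1\le K(x,x')+3\eta. \tag{16}$$

*Step 3: counting faces.* Fix $0<t<1$, and let $Y$ consist of the $2D$ points $\pm t\theta_d\mathbf e_d$, where $\mathbf e_d$ is the $d$-th unit vector. Any one test separates the origin from at most one point of $Y$. Since the path of the origin has at most $\ell$ tests, at least $N$ points of $Y$ reach its leaf. As $g$ takes values in $\{0,1\}$,
$$N\,g(0)^2\le\sum_{y\in Y}g(0)g(y).$$
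Integrate over $\mu$, apply (16), and let $t\to1$. We get $N(1-2\eta)\le2\Lambda+6D\eta$, and $N\le D$ completes the proof. ■

### 6.2 Completing the Main Theorem

**Proof of Theorem 3, part 4 and right inequality of part 3** By (13), $4\beta(30)<0.92<(0.96)^2$. Part 4 now follows from Theorem 10.

For part 3, use (13) to fix an absolute $\bar\theta\ge1$ with $\beta(\bar\theta)\le80^{-4}$. Put $C_0=2e^{\bar\theta}$ and $N=2D-\ell^*$. If at least half of the $\theta_d$ are at most $\bar\theta$, then $N\le D\le C_0\Lambda$. Otherwise, the last term in Theorem 10 is at most $20D\cdot40^{-D}\le\frac12$. Then either $N=0$, or $N/2\le N-\frac12\le2\Lambda$. In both cases, $N\le4\Lambda\le C_0\Lambda$. ■

### 6.3 Discussion on the Scaling Parameter

On the cube $(-1,1)^D$ in the original coordinates, $\theta_d=\gamma$ and $\Lambda=De^{-\gamma}$. Theorem 3 then gives Table 1.

| range of $\gamma$ | least depth $\ell^*$ |
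|---|---|
| $\gamma<1/D$ (the range of Lin and Li) | $D+1$ |
| $\gamma\le1/3$ | $D+1$ |
| $\gamma\le\ln(D/3)$ | $2D-\Theta(De^{-\gamma})$, and less than $2D$ |
| $\gamma>\ln(C_0D)$ | $2D$ |

Table 1: Depth of the Laplacian-RBF kernel on $(-1,1)^D$

The second row has the right order. For $D\ge2$ and $\gamma>\ln(2C_0)$, part 3 allows a saving of less than $D/2$, so depth $D+1$ is impossible.

Our value of $C_0$ is very large. For all sufficiently large $D$, however, part 4 gives $\ell^*=2D$ as soon as $\gamma\ge\ln(3D)$. The transition to full depth then lies within $\ln3$ of $\ln D$.

The constructions remain valid on any subset of the input box. The lower bounds concern exact representations on the whole box, and do not exclude shallower trees for approximate kernels or for a fixed finite sample.

## 7. Conclusion

The decision tree kernel of Lin and Li needs exactly $D+1$ levels wherever their theorem applies, and also on a range of $\gamma$ that does not shrink with the dimension. For general $\gamma$, the number of levels that can be saved from $2D$ is governed by the single quantity $\sum_de^{-\gamma(R_d-L_d)/2}$. Two constants remain undetermined: the sharp factor in this saving, and the largest $\gamma$ for which depth $D+1$ suffices.

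## Appendix A. Derivation of the One-Dimensional Facts

**Proof of Theorem 6** Let $\nu$ consist of the following three families.

| pair $(w,w')$ | density | $u$ | total weight |
|---|---|---|---|
| $(s_a,\,s_a)$ | $\frac z2e^{-\lvert a\rvert}$ | $s_a$ | $z(1-z)$ |
| $(\operatorname{sign}(a)s_a,\,1)$ | $2z\sinh\lvert a\rvert$ | $r_a$ if $a>0$, $\bar r_a$ if $a<0$ | $2(1-z)^2$ |
| $(s_a,\,-s_b)$, $a<b$ | $e^{a-b}$ | $m_{ab}$ | $2\theta-1+z^2$ |

The weights add up to $2\theta+(1-z)(1-2z)$. This is at most $2\theta$, because $z\ge e^{-1/2}>\frac12$.

For $a>0$, the identity $[r_a]+[\bar r_a]=\frac12(1+[s_a])$ gives
$$e^a[r_a]+e^{-a}[\bar r_a]=\tfrac12e^{-a}(1+[s_a])+2\sinh(a)[r_a],$$
and the case $a<0$ is symmetric. Substituting into (2) produces the three families and the constant $z^2+z(1-z)=z$. This is (5).

Next, $[u]+[v]=\frac12([w]+[w'])$. In the integral of the right side over $\nu$, the constant has weight $(1-z)^2$, and $[s_a]$ has density
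$$\frac z2e^{-|a|}+z\sinh|a|+\frac12\int e^{-|a-b|}db=1-\frac z2e^{-|a|}.$$
Here we used $\int e^{-|a-b|}db=2-2z\cosh a$. Hence
$$k+\tilde k=1-z+z^2+\int\Big(1-\frac z2e^{-|a|}\Big)[s_a]\,da.$$
Subtracting this from $1+3\theta$ times (4) gives (6), with
$$\sigma(a)=\frac z2\Big((1+3\theta)\cosh a+e^{-|a|}-2e^\theta\Big).$$

It remains to check the sign, and by symmetry we take $a\ge0$. The expression in parentheses is concave in $\theta\in[a,\frac12]$, so it suffices to check the endpoints. At $\theta=a$, it equals $3(a\cosh a-\sinh a)\ge0$. At $\theta=\frac12$, it equals
$$\tfrac54e^a+\tfrac94e^{-a}-2\sqrt e\ \ge\ \tfrac32\sqrt5-2\sqrt e\ >\ 0.\qquad\blacksquare$$

**Proof of Theorem 7** We have $c-z^2=\theta-3\rho$ and $\theta'\le1-\theta$. So (7) follows once we show that $3(2-\theta)\rho\le\theta$. The bound $e^{2\theta}\ge1+2\theta+2\theta^2$ gives
$$\rho\le\frac{\theta^2(1+2\theta)}{2(1+2\theta+2\theta^2)}.$$
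It is therefore enough to note that
$$2(1+2\theta+2\theta^2)-3\theta(2-\theta)(1+2\theta)=6\theta\big(\theta-\tfrac23\big)^2+\big(3\theta^2-\tfrac{14}3\theta+2\big)>0,$$
where the last quadratic has negative discriminant.

Now assume that $\theta'+2\theta\le1$. Then $\theta\le\frac12$ and $\theta'\le\frac13$. If $\theta\le\frac13$, we have $2\theta\tau\le2\theta\le1-\theta$. If $\theta\ge\frac13$, we have
$$1-\theta-2\theta\tau\ge1-\theta-6\theta(1-2\theta)=(3\theta-1)(4\theta-1)\ge0.$$
Since $1-\theta\le z$, the first inequality of (8) holds. Finally, $\tau\le1$ gives $c-\tau\rho\ge1-\theta$, and $(1+3\theta)(1-\theta)=1+\theta(2-3\theta)\ge1$. ■
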